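# A SHORT PROOF OF STEIN'S UNBIASED RISK FORMULA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the main theorem of Stein (1974), Theorem 1 of his Section 2. The theorem concerns a normal random vector $X$ in $\mathbb R^p$ with mean $\xi$ and identity covariance matrix. If $g$ is almost differentiable and each $\nabla_i g_i(X)$ is integrable, it asserts that $p+\|g(X)\|^2+2\nabla\cdot g(X)$ is an unbiased estimate of the quadratic risk of $X+g(X)$. The theorem is proved here under exactly these hypotheses, and the only tool needed beyond elementary calculus is Fubini's theorem.

The idea is that $e^{-y^2/2}$ is the probability that a certain random interval covers the point $y$. The definition of almost differentiability, written down for this interval and averaged once, is already the required identity. This removes the one-dimensional lemma, the passage to a version of $g$ that is absolutely continuous on lines, and the extension from one dimension to several. No product rule, boundary term or approximation takes their place.

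The normal tail integral behind the argument, and its use together with Fubini's theorem, are due to Stein. Other random intervals appear in the one-dimensional identities of Goldstein and Reinert (1997), Pitman and Ross (2012), and Ernst, Reinert and Swan (2020), the last being the closest to the present work. What appears to be new is the choice of interval for this purpose and its direct substitution into Stein's definition.

The whole proof is in Section 2. In Section 3, Stein's risk formula and minimax criterion for estimates of the form $X+\nabla\log f(X)$ are deduced under his regularity conditions. In Section 4 the proof is compared with earlier ones.

## 2. The Basic Formula

Stein's regularity condition is recalled in Definition 1, and his risk formula is proved from it in Theorem 1. Throughout, $X$ is normal with mean $\xi$ and identity covariance matrix, $E$ denotes expectation at this $\xi$, and all functions are measurable.

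**Definition 1** (Stein): A function $h:\mathbb R^p\to\mathbb R$ is almost differentiable, with gradient $\nabla h=(\nabla_1h,\dots,\nabla_ph)$, if for each $z\in\mathbb R^p$ the equation

$$
h(x+z)-h(x)=\int_0^1 z\cdot\nabla h(x+tz)\,dt \tag{1}
$$

holds for almost every $x$. For a vector-valued function the condition is imposed on each coordinate. We write $\nabla\cdot g=\sum_i\nabla_i g_i$.

**Theorem 1** (Stein): Suppose that $g:\mathbb R^p\to\mathbb R^p$ is almost differentiable and that, at the given $\xi$,

$$
E\sum_i|\nabla_i g_i(X)|<\infty. \tag{2}
$$

Then, with $+\infty$ allowed as a common value of the two sides,

$$
E[X_i+g_i(X)-\xi_i]^2=1+E[g_i^2(X)+2\nabla_i g_i(X)] \tag{3}
$$

for every $i$, and hence

$$
E\|X+g(X)-\xi\|^2=p+E[\|g(X)\|^2+2\nabla\cdot g(X)]. \tag{4}
$$

**Proof:** Fix $i$ and put $h=g_i$, $h'=\nabla_i g_i$. Write a point $x$ as $(y,w)$, where $y=x_i-\xi_i$ and $w$ lists the other coordinates. Thus $X=(Y,W)$, with $Y$ standard normal and independent of $W$. If $Eh^2(X)=\infty$, both sides of (3) are infinite, because $EY^2$ and $E|h'(X)|$ are finite. Otherwise $Yh(X)$ is integrable, and expanding the square reduces (3) to

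$$
E\,Yh(X)=E\,h'(X). \tag{5}
$$

Let $A<0<B$ be independent of each other and of $W$, each having density $|y|e^{-y^2/2}$ on its own half-line. Since $\int_r^\infty te^{-t^2/2}\,dt=e^{-r^2/2}$, these are probability densities, and

$$
P(A<y<B)=e^{-y^2/2}\qquad\text{for every real }y. \tag{6}
$$

For each length $\ell$, equation (1) with $z$ equal to $\ell$ times the $i$th unit vector holds for almost every $x$. By Fubini's theorem it holds for almost every pair $(x,\ell)$. The point $(A,W)$ and the length $B-A$ have a joint density, so with probability one

$$
h(B,W)-h(A,W)=\int_A^B h'(y,W)\,dy. \tag{7}
$$

Take expectations, using the densities of $A$ and $B$ on the left and (6) on the right:

$$
E\int_{-\infty}^{\infty} y\,h(y,W)\,e^{-y^2/2}\,dy=E\int_{-\infty}^{\infty} h'(y,W)\,e^{-y^2/2}\,dy. \tag{8}
$$

Fubini's theorem applies because, with absolute values inserted, the two sides are $\sqrt{2\pi}\,E|Yh(X)|$ and $\sqrt{2\pi}\,E|h'(X)|$, both finite. Dividing (8) by $\sqrt{2\pi}$ gives (5). This proves (3), and (4) is its sum over $i$. ∎

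Almost differentiability was used only to obtain (7). Formula (3) therefore holds with any functions $h,h'$ in place of $g_i,\nabla_ig_i$, provided that they satisfy (7) almost surely and $E|h'(X)|<\infty$.

Stein's two lemmas come out as by-products. The proof of (5) used only (7) and the integrability of $Yh(X)$ and $h'(X)$, so it gives his Lemma 2 whenever both sides of that lemma exist. When $p=1$, the integrability of $Yh(X)$ is automatic. Indeed, (6) and (7) make $h(B)-h(A)$ integrable, and two independent random variables with an integrable difference are each integrable. This gives his Lemma 1.

## 3. Minimax Estimates

Stein's Theorem 2 and Corollary 1 are now deduced. The deduction is his, with the quotient rule for non-smooth $f$ verified explicitly. Nothing here is needed for Section 2. For positive $f$ we use the chain-rule expressions

$$
\nabla\log f=\frac{\nabla f}{f},\qquad \nabla^2\sqrt f=\frac{\nabla^2f}{2f^{1/2}}-\frac{\|\nabla f\|^2}{4f^{3/2}},
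$$

where $\nabla^2f=\sum_i\nabla_i^2f$.

**Theorem 2** (Stein): Suppose that $f:\mathbb R^p\to(0,\infty)$ and its gradient $\nabla f$ are almost differentiable, and that

$$
E\sum_i\frac{|\nabla_i^2f(X)|}{f(X)}<\infty,\qquad E\|\nabla\log f(X)\|^2<\infty. \tag{1}
$$

Then

$$
E\|X+\nabla\log f(X)-\xi\|^2
=p+E\left[2\frac{\nabla^2f(X)}{f(X)}-\frac{\|\nabla f(X)\|^2}{f^2(X)}\right]
=p+4E\frac{\nabla^2\sqrt{f}\,(X)}{\sqrt{f(X)}}. \tag{2}
$$

**Proof:** Fix $i$ and put $h=\nabla_if/f$ and $h'=\nabla_i^2f/f-h^2$. By (1), $h'(X)$ is integrable, and $h^2+2h'=2\nabla_i^2f/f-h^2$. Thus (2) follows from (2.3) by summation, once (2.7) is checked for this pair. For twice continuously differentiable $f$, that is the ordinary quotient rule.

In general, Definition 1 and Fubini's theorem show that, for almost every $(a,w)$, the functions

$$
F(y)=f(a,w)+\int_a^y\nabla_if(t,w)\,dt,\qquad
G(y)=\nabla_if(a,w)+\int_a^y\nabla_i^2f(t,w)\,dt
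$$

agree with $f(y,w)$ and $\nabla_if(y,w)$ for almost every $y>a$. In particular they are defined and locally absolutely continuous on $[a,\infty)$. By (1), $h(\cdot,w)$ is locally integrable for almost every $w$. Since $F'=h(\cdot,w)F$ almost everywhere,

$$
F(y)=f(a,w)\exp\int_a^y h(t,w)\,dt>0.
$$

Hence $G/F$ is locally absolutely continuous, with derivative $h'(\cdot,w)$ almost everywhere. It equals $h(y,w)$ at $y=a$ and at almost every $y>a$, which gives (2.7). ∎

**Corollary 1** (Stein): Suppose that $f$ is positive and twice continuously differentiable, that $\sqrt f$ is superharmonic, and that (1) holds for every $\xi$. Then $X+\nabla\log f(X)$ is minimax under quadratic loss.

**Proof:** By Taylor's formula, the average of $u=\sqrt f$ over a sphere of small radius $r$ about $x$ is $u(x)+r^2\nabla^2u(x)/(2p)+o(r^2)$. Superharmonicity says that this average is at most $u(x)$. Hence $\nabla^2\sqrt f\le0$, and by (2) the risk never exceeds $p$.

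Under the prior $N(0,\tau^2I)$, the posterior covariance matrix of $\xi$ is $\tau^2(1+\tau^2)^{-1}I$. The supremum of the risk of any estimate is therefore at least $p\tau^2/(1+\tau^2)$ for every $\tau$, and so at least $p$. ∎

## 4. Comparison with Earlier Proofs

Three earlier approaches to (2.5) are considered, in order to say what has been saved and what has been borrowed. The comparison concerns the full generality of Definition 1. For smooth $g$ of compact support, ordinary integration by parts is immediate.

The first approach is that of Stein (1974, 1981). It has three stages.

1. The function $h$ is replaced by a version that is absolutely continuous on almost every line in the $i$th direction.
2. A one-dimensional lemma is proved by cutting the line at $0$, interchanging integrals on each half, and removing the base value $h(0)$ by means of $EY=0$.
3. The lemma is carried to $\mathbb R^p$ by conditioning.

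Stein leaves the first stage tacit, and Tibshirani (2015) builds it into the definition. It is routine, but that argument cannot start from Definition 1 without it. For example, the indicator of the hyperplane $y=0$ is almost differentiable with gradient zero, yet $h(y,w)-h(0,w)=-1$ for all $y\ne0$ and all $w$. In (2.7) both endpoints are random, so exceptional sets are avoided automatically and there is no base value to remove. The single step from (2.7) to (2.8) does the work of the other two stages.

The second approach applies the product rule to $h$ times the normal density, and shows that the derivative of the product integrates to zero. This can be done by controlling boundary terms, by a cutoff and a passage to the limit as in Hansen (2017), or by translation invariance as in Liu (2026). It requires a calculus for non-smooth functions, reached either through stage 1 above or through the equivalence of almost differentiability with weak differentiability. For that equivalence see Johnstone (1988) and Fourdrinier and Wells (2012). Section 2 needs none of this.

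The third approach averages over intervals, and has been developed for absolutely continuous functions of one variable. The general device of writing a difference of two expectations as an average of a derivative is the probabilistic mean value theorem of Di Crescenzo (1999). Pitman and Ross (2012) use symmetric intervals $[-b,b]$ together with Archimedes' theorem on the sphere. Such pairs of endpoints form a null set, so Definition 1 does not apply to them directly.

Ernst, Reinert and Swan (2020, Section 2.2 of the arXiv version) use two independent copies weighted by their difference, in the spirit of the zero-bias construction of Goldstein and Reinert (1997). For the standard normal law their representation reads

$$
E\big[(Y_2-Y_1)\,\mathbf 1\{Y_1\le y\le Y_2\}\big]=(2\pi)^{-1/2}e^{-y^2/2}.
$$

This could serve in place of (2.6), but one would have to evaluate the weighted expectation and then symmetrize to recover $E\,Yh(X)$. The endpoints $A$ and $B$ are already ordered and carry no weight. Formula (2.6) is just their tail probability, and their two densities, taken with opposite signs, join to form $ye^{-y^2/2}$. The laws themselves are classical: $-A$ and $B$ are Rayleigh variables. They also describe the turning points of the zig-zag process with a normal target, a process studied by Bierkens and Duncan (2017).

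## REFERENCES

Bierkens, J. and Duncan, A. (2017). Limit theorems for the zig-zag process. *Adv. Appl. Probab.* **49**, 791–825.

Di Crescenzo, A. (1999). A probabilistic analogue of the mean value theorem and its applications to reliability theory. *J. Appl. Probab.* **36**, 706–719.

Ernst, M., Reinert, G. and Swan, Y. (2020). First-order covariance inequalities via Stein's method. *Bernoulli* **26**, 2051–2081. arXiv:1906.08372.

Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* **27**, 61–81.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7**, 935–952.

Hansen, N. R. (2017). A comment on Stein's unbiased risk estimate for reduced rank estimators. arXiv:1708.09657.

Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In *Statistical Decision Theory and Related Topics IV*, Vol. 1, 361–379. Springer, New York.

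Liu, Q. (2026). Integration by parts on $\mathbb R^d$ and Stein's identity. Note, University of Texas at Austin.

Pitman, J. and Ross, N. (2012). Archimedes, Gauss, and Stein. arXiv:1201.4422.

Stein, C. M. (1974). Estimation of the parameters of a multivariate normal distribution. I. Estimation of the means. Technical Report No. 63, Department of Statistics, Stanford University.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25**, 1265–1296.
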